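# Facets of the m-Cost ATSP: The Two-Machine Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the m-Cost ATSP, $n$ jobs have to be assigned to $m$ machines and sequenced there, at costs that depend on the machine. Helmberg proved that, for $m\ge3$ and $n\ge3$, every facet of the one-machine subproblem yields a facet of the m-Cost ATSP polytope, and he left the case $m=2$ open. We settle this case. For $m\ge2$ and $n\ge3$ the statement holds if and only if $m\ge3$ or $n=3$. We characterize the facets that carry over to two machines and show that each of the others is a positive combination of two facet defining inequalities, for which we give a formula. Deciding whether a given facet carries over is NP-complete, under the promise that the input defines a facet of the subproblem. In addition, for every $n\ge21$ the subproblem has a facet through the idle solution whose vertices process at most 20 jobs.

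## 1 Introduction

Suppose that jobs must be scheduled on non-identical machines with sequence dependent setup times. Each machine then acts as a salesman with his own arc costs, and the usual reduction to a single asymmetric traveling salesman problem (ATSP) is not available. Helmberg [8] called this problem the m-Cost ATSP and began the study of its polytope $P_n^m$. His application, the printing of gift wrap, has two machines.

The main tool of [8] is the polytope $P_n^s$ of a single machine that may process any subset of the jobs. Theorem 5.2 of [8] states that, for $m\ge3$ and $n\ge3$, every facet defining inequality of $P_n^s$ defines a facet of $P_n^m$ when it is imposed on one machine. For $m=2$ this is proved there for the non-negativity, v0-cut, and nested conflict inequalities, and the general question is left open.

The polytope $P_n^s$ is closely related to the prize collecting TSP [1], to the directed cycle polytope [4, 5], and to cardinality constrained path polytopes [9, 13]. We are not aware of an answer to the question in this literature or elsewhere. An analogous question, whether facets of the graphical TSP polyhedron in tight triangular form always define facets of the symmetric TSP polytope, was answered negatively by Oswald, Reinelt, and Theis [11]. Papadimitriou and Wolfe [12] showed that recognizing facets of the TSP polytope is $D^P$-complete. Our complexity result concerns a different situation, in which the input is already known to be a facet of the subproblem.

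We prove the following for $m\ge2$ and $n\ge3$.

1. Every face of $P_n^s$ that contains the idle solution keeps its codimension in $P_n^m$, with one exception. If $m=2$ and the indicator function of the tours is linear on the vertices of the face, then the codimension grows by one (Theorem 3.2). An exceptional facet splits into two facets of $P_n^2$ (Theorem 3.3).
2. All facets of $P_n^s$ define facets of $P_n^m$ if and only if $m\ge3$ or $n=3$ (Theorem 5.2).
3. For $n\ge15$ there are exceptional facets that contain no tour. For $n\ge21$ there are exceptional facets whose vertices process at most 20 jobs (Theorem 4.6).
4. It is NP-complete to decide whether an inequality, promised to define a facet of $P_n^s$, defines a facet of $P_n^2$ (Theorem 6.1).

Section 2 fixes the notation. Section 3 relates the faces of the two polytopes. In Section 4 we construct the facets of $P_n^s$ that are needed later. Section 5 answers Helmberg's question, and Section 6 treats the complexity.

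## 2 Notation and Problem Formulation

Let $J$ be a set of $n\ge3$ jobs, $V=J\cup\{0\}$, and $A=\{00\}\cup\{uv:u,v\in V,\ u\ne v\}$. A *dicycle* always means a dicycle of $(V,A)$ through node 0. We write $\langle v_1\dots v_j\rangle$ for the dicycle $0,v_1,\dots,v_j,0$. It is the *idle loop* $\{00\}$ if $j=0$ and a *tour* if $j=n$. Put $\tau(C)=1$ if $C$ is a tour and $\tau(C)=0$ otherwise.

The polytope $P_n^s\subset\mathbb R^A$ is the convex hull of the incidence vectors $x^C$ of all dicycles. The polytope $P_n^m$ is the convex hull of the vectors $(x^{C_1},\dots,x^{C_m})$ for which every job lies on exactly one $C_i$. Its points are written $x=(x^1,\dots,x^m)$.

For $E\subseteq A$ let $x(E)=\sum_{e\in E}x_e$. Let $y_v=\sum_{w\ne v}x_{vw}$. Thus $y_v$ indicates whether job $v$ is processed, and $x_{00}+y_0=1$ on $P_n^s$. By this equation, every affine function on $P_n^s$ may be written as a linear one. A dicycle is *tight* for a valid inequality if it satisfies it with equality.

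We use the following facts from [8] (Theorems 3.4, 4.3, 5.1 and Corollary 4.5):

- $\dim P_n^s=n^2$, and $\dim P_n^m=mn^2-n$ for $m\ge2$.
- The inequalities $x^i_{00}\ge0$ define facets of $P_n^m$ for $m\ge2$.
- Every facet of $P_n^s$ other than the one defined by $x_{00}\ge0$ contains the idle loop.

For a face $F$ of $P_n^s$ let
$$F^m=\{x\in P_n^m: x^m\in F\}.$$
By symmetry the choice of the machine is irrelevant. The problem is to decide for which facets $F$ the face $F^m$ is a facet.

We call $F$ *tour-linear* if there is a vector $b$ with $b^Tx^C=\tau(C)$ for all dicycles $C$ in $F$. A face without tours is tour-linear, with $b=0$. For disjoint non-empty job sequences $K,L,N$ we have
$$x^{\langle KLN\rangle}+x^{\langle L\rangle}=x^{\langle KL\rangle}+x^{\langle LN\rangle}.\tag{1}$$
If $\langle KLN\rangle$ is a tour, then a face containing these four dicycles is not tour-linear. In particular, $P_n^s$ itself is not tour-linear.

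## 3 The m-Cost ATSP Polytope

As in [8], the tours on machine 1 supply a fixed number of dimensions. The projection $\pi(x)=(x^2,\dots,x^m,x^1_{00})$ accounts exactly for the remaining ones.

**Lemma 3.1** *Let $m\ge2$, and let $\Phi$ be a face of $P_n^m$ that contains all solutions with a tour on machine 1. Then $\dim\Phi=n^2-n-1+\dim\pi(\Phi)$.*

**Proof.** Let $z$ be a linear combination of differences of points of $\Phi$ with $\pi(z)=0$. Then $z$ is supported on the arcs $A\setminus\{00\}$ of machine 1, and all its in-degrees and out-degrees are zero. The vectors with these properties form a space of dimension $n^2-n-1$. This space is spanned by differences of tours, because the degree equations describe the affine hull of the ATSP polytope [7]. It is therefore exactly the kernel of $\pi$ on the direction space of $\Phi$. ■

**Theorem 3.2** *Let $m\ge2$ and $n\ge3$, and let $F$ be a face of $P_n^s$ of codimension $r$ that contains the idle loop. The codimension of $F^m$ in $P_n^m$ is $r+1$ if $m=2$ and $F$ is tour-linear, and it is $r$ otherwise.*

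**Proof.** Lemma 3.1 applies to $F^m$. For $m=2$, the set $\pi(F^2)$ is the convex hull of the points $(x^C,\tau(C))$ with $C$ in $F$. Its dimension is $n^2-r$ if $F$ is tour-linear and $n^2-r+1$ otherwise, which gives the claim.

Let $m\ge3$. Choose a machine $i\ge2$ and a dicycle $C$, which must lie in $F$ if $i=m$. Put $C$ on machine $i$ and all other jobs on machine 1. From the image of this solution under $\pi$ subtract the image of a solution with a tour on machine 1. The difference has $x^C-x^{\{00\}}$ in block $i$, has $\tau(C)$ in the last coordinate, and is zero elsewhere.

Since $P_n^s$ is not tour-linear, the last unit vector lies in the span of the differences with $i=2$. Hence $\pi(F^m)$ has the largest possible dimension, $(m-2)n^2+(n^2-r)+1$. Lemma 3.1 yields $\dim F^m=mn^2-n-r$. ■

A tour-linear facet through the idle loop thus gives a face of codimension two in $P_n^2$. The next theorem identifies the two facets that meet there.

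**Theorem 3.3** *Let $a^Tx\ge0$ define a facet $F$ of $P_n^s$ that contains the idle loop, and suppose $b^Tx^C=\tau(C)$ for all $C$ in $F$. Let $\lambda^-$ and $\lambda^+$ be the minimum and the maximum of*
$$\frac{\tau(C)-b^Tx^C}{a^Tx^C}$$
*over the dicycles not in $F$. Then $\lambda^-<\lambda^+$, and both inequalities*
$$\lambda^-a^Tx^2\ \le\ x^1_{00}-b^Tx^2\ \le\ \lambda^+a^Tx^2\tag{2}$$
*define facets of $P_n^2$. Their sum is a positive multiple of $a^Tx^2\ge0$.*

**Proof.** If $\lambda^-=\lambda^+$, then $P_n^s$ would be tour-linear. Every vertex of $P_n^2$ satisfies $(x^2,x^1_{00})=(x^C,\tau(C))$ for some dicycle $C$, so (2) is valid. Every dicycle occurs in this way. Hence each of the two inequalities is tight on $F^2$ and at a vertex outside $F^2$, and it is strict at a vertex that attains the other extreme value. Since $F^2$ has codimension two, both define facets. Their sum is $(\lambda^+-\lambda^-)a^Tx^2\ge0$. ■

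If $F$ contains no tour, we may take $b=0$. The right inequality in (2) then reads $a^Tx^2\ge\mu x^1_{00}$, where $\mu>0$ is the minimum of $a^Tx^C$ over all tours.

**Corollary 3.4** *Suppose that a facet $F$ of $P_n^s$ contains the idle loop, a tour $\langle KLN\rangle$, and the dicycle $\langle L\rangle$, where $K,L,N$ are non-empty. Then $F^m$ is a facet of $P_n^m$ for all $m\ge2$.*

**Proof.** By (1) and validity, $\langle KL\rangle$ and $\langle LN\rangle$ are tight as well. So $F$ is not tour-linear. ■

This covers both nontrivial classes treated in [8]. In the notation used there, take $L=v$ for the v0-cut inequalities and $L=t_k$ for the nested conflict inequalities.

## 4 The One-Machine Subproblem

Our facet proofs use the familiar normalization on a spanning tree (see [9], Theorem 3.1). Directions of tree arcs are ignored.

**Lemma 4.1** *Consider a valid inequality for $P_n^s$ for which some dicycle is not tight. Let $B$ consist of the arcs of a spanning tree and one further arc. Suppose that $d=0$ is the only vector that vanishes on $B$ and satisfies $d(C)=0$ for all tight dicycles $C$. Then the inequality defines a facet.*

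**Proof.** The incidence vectors of the tight dicycles have rank at least $|A|-|B|=n^2$. ■

In all our applications the idle loop is tight, so $d_{00}=0$.

We first construct facets on which a busy machine omits at most one job. Restricted to tours, inequality (3) below is a known lifted cycle inequality [7, 3], and (4) is of the source-destination type of [2]. The counting argument for (4) is of the kind used for the max-cut inequalities of path polytopes [13]. What we need is their behavior on all dicycles.

**Theorem 4.2** *For $J=\{1,2,3,4\}$ the inequality*
$$x_{12}+x_{23}+x_{34}+x_{41}+2x_{13}+2x_{31}\le y_0+y_1+y_3\tag{3}$$
*defines a facet of $P_4^s$. Its dicycles other than the idle loop contain at least three jobs.*

**Proof.** Let $E=\{12,23,34,41\}$ and consider a dicycle with $j\ge1$ jobs. If it uses $13$ or $31$, it contains at most one arc of $E$. Then (3) holds, and equality requires $j\ge3$. Otherwise the left side is at most $\min\{j-1,\,2(y_1+y_3)\}$, because each arc of $E$ has an end in $\{1,3\}$. The cases $y_1+y_3=0,1,2$ give the same conclusion.

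We apply Lemma 4.1 with $B=\{01,02,03,04,10\}$. Put $\omega_v=d_{v0}$ and $d'_{uv}=d_{uv}-d_{u0}$ for jobs $u,v$. Then $\omega_1=0$, and $d(C)$ is the sum of $\omega$ over the jobs of $C$ and of $d'$ over its arcs between jobs.

The four rotations of $\langle1234\rangle$ are tight, so $d'$ is constant on $E$. Comparing $\langle1234\rangle$ with the tight dicycle $\langle234\rangle$ shows that this constant is zero. Comparing $\langle3412\rangle$ with $\langle412\rangle$ gives $\omega_3=0$, and therefore $\omega_2+\omega_4=0$. The tight dicycles
$$\langle134\rangle,\ \langle1342\rangle,\ \langle2134\rangle,\ \langle413\rangle,\ \langle4132\rangle,\ \langle2413\rangle$$
give $d'_{42}=d'_{21}=d'_{32}=d'_{24}=-\omega_2$. Exchanging $1\leftrightarrow3$ and $2\leftrightarrow4$ gives $d'_{24}=d'_{43}=d'_{14}=d'_{42}=-\omega_4$. Thus $\omega_2=\omega_4=0$. Finally, $\langle134\rangle$ and $\langle312\rangle$ give $d'_{13}=d'_{31}=0$. ■

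For $n\ge5$ let $k=\lfloor(n-1)/2\rfloor\ge2$. Partition $J$ into two sets $S,T$ of size $k$, a job $h$ and, if $n$ is even, a job $g$. If $n$ is odd put $g=0$. Let
$$G=(S\times T)\cup(S\times\{g\})\cup(\{0\}\times T)\cup\{0h,hg\}.$$
If $n$ is even, add to $G$ the arcs in $(\{g\}\times T)\cup\{gh,g0,0g\}$.

**Theorem 4.3** *For $n\ge5$ the inequality*
$$x(G)\le(k+1)y_0\qquad\text{($n$ odd)},\tag{4}$$
$$x(G)\le(k+1)y_0+y_g\qquad\text{($n$ even)}\tag{5}$$
*defines a facet of $P_n^s$. Its dicycles other than the idle loop contain at least $n-1$ jobs.*

**Proof.** For odd $n$, a final $g$ in a job sequence is to be omitted. Let $f(C)=|C\cap G|$, reduced by one if $n$ is even and $C$ visits $g$.

Validity: The dicycle $\langle hg\rangle$ has $f=2<k+1$. We claim that every other dicycle $C$ with $j\ge1$ jobs satisfies
$$2f(C)\le 2k+3-(n-j).\tag{6}$$
Count degrees in $C\cap G$. Nodes of $S\cup T$ have degree at most one. For odd $n$ the same holds for $h$, so $2f(C)\le j+2$, which is (6).

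For even $n$, inequality (6) reads $2f(C)\le j+1$. There are three cases.

- If $C$ avoids $g$, then $0$ and $h$ have degree at most one, so $2|C\cap G|\le j+1$.
- If $C$ visits $g$ but not $h$, then $2|C\cap G|\le(j-1)+4$.
- If $C$ visits both, then $0$ and $h$ cannot both have degree two, as this forces $C=\langle hg\rangle$. So $2|C\cap G|\le(j-2)+5$.

This proves (6). As $f(C)$ is an integer, we obtain $f(C)\le k+1$, with equality only if $j\ge n-1$.

Facet defining: Let $B$ consist of the arcs $th$ ($t\in T$), $hs$ ($s\in S$), $0h$, one arc of $S\times T$ and, for even $n$, the arc $hg$. Take arbitrary numberings $S=\{s_1,\dots,s_{k-1},s\}$ and $T=\{t_1,\dots,t_{k-1},t\}$. Put $R=s_1t_1\dots s_{k-1}t_{k-1}$ and $R^+=Rst$. The dicycles
$$C_h=\langle tRsg\rangle,\qquad C_s=\langle tRhg\rangle,\qquad C_t=\langle hRsg\rangle$$
are tight. They remain tight if the missing job, shown in the index, is inserted into an arc outside $G$. Since the numberings are arbitrary, we obtain the following.

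- Inserting $h$ into the arc $ts_1$ of $C_h$ gives $d=0$ on $T\times S$.
- Inserting $s$ into $ts_1$ or $t_{k-1}h$ in $C_s$ gives $d=0$ inside $S$ and on $S\times\{h\}$.
- Inserting $t$ into $t_{k-1}s$ or $hs_1$ in $C_t$ gives $d=0$ inside $T$ and on $\{h\}\times T$.

Replacing $s_1$ by $s$ in $C_s$, and $t_1$ by $t$ in $C_t$, shows that $d$ is constant on $S\times T$, hence zero there. The three dicycles now give
$$d_{0t}+d_{sg}+d_{g0}=d_{0t}+d_{hg}+d_{g0}=d_{sg}+d_{g0}=0.$$
We have $d_{g0}=0$ for odd $n$ and $d_{hg}=0$ for even $n$, so all these coefficients vanish. The tight dicycles $\langle R^+hg\rangle$ and $\langle hR^+g\rangle$ give $d=0$ on $\{0\}\times S$ and $T\times\{g\}$. This finishes the odd case.

For even $n$, the arcs of the forms $t0$, $gt$, $s0$, $gs$, $gh$, $h0$, $0g$ remain. Their coefficients vanish, in this order, because of the tight dicycles
$$\langle hR^+\rangle,\ \langle hgtR\rangle,\ \langle hgtRs\rangle,\ \langle hgR^+\rangle,\ \langle tsghR\rangle,\ \langle tRsgh\rangle,\ \langle ghR^+\rangle.\qquad■$$

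We turn to a second construction. It yields facets without tours and also underlies Section 6.

For $\ell\ge4$ let $V_0=\{0,1,\dots,\ell,p,q\}$, and call $1,\dots,\ell-1$ the *inner* nodes. For $u,w\in V_0$ put $\gamma_{uw}=0$ in the following cases:

- $u=w$, or $u$ and $w$ are consecutive integers;
- $u=q$ or $w=p$;
- $u=p$ and $w$ is inner, or $u$ is inner and $w=q$.

In all other cases put $\gamma_{uw}=1$. In particular, $\gamma_{pq}=1$.

**Lemma 4.4** *On the node set $V_0$, the inequality $\gamma^Tx\ge y_\ell$ defines a facet of $P^s_{\ell+2}$, and every arc lies on a tight dicycle.*

**Proof.** Validity: Suppose that a dicycle through $\ell$ has cost zero. It cannot use both $01$ and $10$, so it uses $q0$ or $0p$. Likewise it uses $q\ell$ or $\ell p$. It therefore contains $q0$ and $\ell p$, or it contains $0p$ and $q\ell$.

In the first case its path from $0$ to $\ell$ avoids $p$ and $q$, and so visits all inner nodes. In the second case the same holds for its path from $\ell$ to $0$. Either way the dicycle must use $pq$, a contradiction.

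Facet defining: The dicycle $\langle\ell\rangle$ is not tight. Let $B$ consist of $0p$, $q0$, $\ell p$, the arcs $pi$ for inner $i$, and $(\ell-1,\ell)$. In the following table, $i..j$ is the monotone sequence of integers from $i$ to $j$, except that $1..i$ and $i..1$ are empty for $i=0$. Each dicycle is tight. Apart from its associated arc, it contains only arcs of $B$ and arcs treated earlier.

| Arcs | Tight dicycles |
|---|---|
| $iq$, $i$ inner | $\langle p,i,q\rangle$ |
| $ij$, with $i,j$ inner and consecutive | $\langle p,i,j,q\rangle$ |
| $01$; $10$ | $\langle1,q\rangle$; $\langle p,1\rangle$ |
| $\ell0$; $p0$; $\ell q$; $pq$ | $\langle1..\ell\rangle$; $\langle1..\ell,p\rangle$; $\langle1..\ell,q\rangle$; $\langle1..\ell,p,q\rangle$ |
| $q\ell$; $(\ell,\ell-1)$ | $\langle1,q,\ell\rangle$; $\langle p,q,\ell..1\rangle$ |
| $p\ell$; $0q$ | $\langle p,\ell..1\rangle$; $\langle q,\ell..1\rangle$ |
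| $ij$, $0\le i\le j-2$ | $\langle1..i,\ j..\ell,\ p,\ i+1,\ q\rangle$ |
| $ji$, $0\le i\le j-2$ | $\langle p,\ i+1,\ q,\ \ell..j,\ i..1\rangle$ |
| $1p$; $q1$ | $\langle1,p,2,q\rangle$; $\langle p,2,q,1\rangle$ |
| $ip$; $qi$, for $2\le i<\ell$ | $\langle\ell..i,p,1\rangle$; $\langle1,q,i..\ell\rangle$ |
| $qp$ | $\langle1,q,p,2..\ell\rangle$ |

Hence $d=0$. Together with the idle loop, these dicycles cover all arcs. ■

We now add jobs to this facet in groups. The operation is in the spirit of the clique lifting of Balas and Fischetti [2], but the new jobs need not be copies of old ones. For $U,W\subseteq V_0$ let $\gamma(U,W)=\max\{\gamma_{uw}:u\in U,\ w\in W\}$.

Consider a set $Z$ of new jobs, with costs $c$ on its nodes and on the arcs inside it. Suppose that each $z\in Z$ has two sets $U_z,W_z\subseteq V_0$, both containing an inner node. For a path $Q$ in $Z$ from $z$ to $z'$, possibly a single node, let $c(Q)$ be the sum of its node and arc costs, and put $U(Q)=U_z$ and $W(Q)=W_{z'}$.

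Call $Q$ *free* if $c(Q)=0$, and *exact* if $c(Q)=\gamma(U(Q),W(Q))$. Let $U_z^*$ be the union of the sets $U(Q)$ over the free paths ending in $z$. Let $W_z^*$ be the union of the sets $W(Q)$ over the free paths starting in $z$. We call $Z$ a *module* if the following conditions hold.

- **(M1)** All paths have non-negative cost. A path of cost less than one has the same first and last node as some free path. Every node starts a free path and ends a free path.
- **(M2)** $U_z=\{u:\gamma(\{u\},W_z^*)=0\}$ and $W_z=\{w:\gamma(U_z^*,\{w\})=0\}$ for all $z$.
- **(M3)** The node-arc incidence vectors of the exact paths span the whole space indexed by the nodes and arcs of $Z$.

By (M2), we always have $q\in U_z$ and $p\in W_z$.

Given disjoint modules, extend $c$ to all arcs as follows. Inside $V_0$ let $c=\gamma$. For $u,w\in V_0$ and a new job $z$, let $c_{uz}=0$ if $u\in U_z$ and $c_{zw}=0$ if $w\in W_z$; otherwise these costs are one. For $z,z'$ in different modules let $c_{zz'}=\gamma(U_z^*,W_{z'}^*)$. The *cost* of a dicycle includes its node costs. A *piece* of a path or dicycle is a maximal subpath inside one module.

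**Lemma 4.5** *For any finite collection of disjoint modules, the inequality*
$$\sum_{e\in A}c_ex_e+\sum_{z\notin V_0}c_zy_z\ \ge\ y_\ell\tag{7}$$
*defines a facet of the one-machine polytope on the enlarged node set, and every arc lies on a tight dicycle.*

**Proof.** A *detour* for an arc $uw$ inside $V_0$ leads from $u$ through distinct new jobs to $w$. We allow $uw=00$.

Validity: By Lemma 4.4 it suffices to show that a detour costs at least $\gamma_{uw}$. Its cost is non-negative, so suppose that the cost is less than one. Then all arcs outside its pieces cost zero, and each piece has the ends of a free path.

Let the $i$-th piece run from $z_i$ to $z_i'$. We have $u\in U_{z_1}$. If $u\in U_{z_i}$, then $u\in U^*_{z_i'}$. If a further piece follows, then $c_{z_i'z_{i+1}}=0$ and (M2) give $u\in U_{z_{i+1}}$. For the last new job $z'$ we thus have $u\in U^*_{z'}$ and $w\in W_{z'}$. Hence $\gamma_{uw}=0$ by (M2).

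Facet defining: Add the arcs $qz$, $z\notin V_0$, to the set $B$ of Lemma 4.4. The proof of that lemma shows $d=0$ inside $V_0$. Call a detour for $uw$ tight if it costs $\gamma_{uw}$. It can replace $uw$ in a tight dicycle inside $V_0$, so $d$ sums to zero on every tight detour.

Put $\nu_z=d_{zp}$. We claim that
$$d_{uz}=0,\qquad d_{zw}=\nu_z\qquad\text{for all }u,w\in V_0,\ z\notin V_0.\tag{8}$$
Let $Q$ be a free path from $z$ to $z'$. The detour $qQp$ is tight. Comparing it with the tight detours $uQp$ for $u\in U_z\setminus\{p\}$ gives $d_{uz}=0$. Comparing it with $qQw$ for $w\in W_{z'}\setminus\{q\}$ gives $d_{z'w}=\nu_{z'}$. If $p\in U_z$, use in addition $pQw$ with an inner node $w\in W_{z'}$. If $q\in W_{z'}$, use $uQq$ with an inner node $u\in U_z$. By (M1), this proves (8) for all $u\in U_z$ and $w\in W_z$.

If $u\notin U_z$, then (M2) provides a free path $Q$ starting in $z$ and a node $w\in W(Q)$ with $\gamma_{uw}=1$. The detour $uQw$ is tight, and comparison with $qQp$ gives $d_{uz}=0$. The case $w\notin W_z$ is symmetric. This proves (8).

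On the new jobs define node values $d'_z=\nu_z$ and arc values $d'_{zz'}=d_{zz'}-\nu_z$. By (8), the sum of $d$ on a detour equals the sum of $d'$ on its path of new jobs. Every exact path $Q$ extends to a tight detour. Its ends are $q,p$ if $c(Q)=0$, and otherwise they are nodes $u\in U(Q)$, $w\in W(Q)$ with $\gamma_{uw}=1$. By (M3), $d'=0$ in every module.

Finally, let $z,z'$ lie in different modules. By the definition of $c_{zz'}$ there is a tight detour $uQQ'w$ in which $Q$ is free and ends in $z$, and $Q'$ is free and starts in $z'$. If $c_{zz'}=0$ we take $u=q$ and $w=p$. This gives $d_{zz'}=0$, and so $d=0$. Every new arc has occurred in a tight detour; for arcs inside a module this follows from (M3). ■

We use three kinds of modules. The first two are built from the following pairs $\theta=(U_\theta,W_\theta)$, called *types*:
$$\alpha_i=(\{i,p,q\},\ \{i-1,i,i+1,p\}),\qquad 2\le i\le\ell-2,$$
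$$\beta_i=(\{i,i+1,q\},\ \{i,i+1,p,q\}),\qquad 1\le i\le\ell-2.$$
The definition of $\gamma$ gives $U_\theta=\{u:\gamma(\{u\},W_\theta)=0\}$ and $W_\theta=\{w:\gamma(U_\theta,\{w\})=0\}$ for each type. The sets $U_\theta$ are distinct and have three elements each, so none contains another. Consequently,
$$\gamma(U_\theta,W_{\theta'})=1\iff\theta\ne\theta'.\tag{9}$$

*Single modules.* A single module of type $\theta$ is one job $z$ of cost zero with $(U_z,W_z)=\theta$. Conditions (M1)–(M3) are immediate.

*Choice modules.* Let $\theta_0,\theta_1,\theta_2$ be distinct types, with indices taken modulo 3. Take jobs $z_0,z_1,z_2$ of cost 2. Give the forward arcs $z_iz_{i+1}$ cost $-3$ and the backward arcs cost $-5/2$. Put $U_{z_i}=U_{\theta_i}$ and $W_{z_{i+2}}=W_{\theta_i}$. This cyclic shift of the exits is the device of Noon and Bean [10].

The free paths are $z_iz_{i+1}z_{i+2}$, and we say that this path has type $\theta_i$. All other paths cost at least one. This gives (M1) and (M2). The free paths are exact. The paths $z_iz_{i+1}$ and $z_iz_{i+2}z_{i+1}$ cost one and are exact by (9). The combination $z_iz_{i+1}+z_{i+1}z_{i+2}-z_iz_{i+1}z_{i+2}$ of incidence vectors is the unit vector of node $z_{i+1}$. The unit vectors of the forward arcs follow. Those of the three backward arcs are spanned by their pairwise sums. This gives (M3).

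*Triangle modules.* These are used only for $\ell=4$. Inside $K=\{1,2,3,p,q\}$ the only arcs of cost one are
$$(u_0,w_0)=(1,3),\qquad(u_1,w_1)=(3,1),\qquad(u_2,w_2)=(p,q).$$
Take jobs $z_0,z_1,z_2$ of cost 1 and give all six arcs cost $-3/2$. Put $U_{z_i}=\{2,q,u_i\}$ and $W_{z_i}=\{2,p,w_i\}$.

Paths with one, two, and three nodes cost $1$, $1/2$, and $0$, which gives (M1). We have $U^*_{z_i}=K\setminus\{u_i\}$ and $W^*_{z_i}=K\setminus\{w_i\}$. Since all arcs between node 2 and $\{0,4\}$ cost one, (M2) follows. The paths with one or three nodes are exact, and they satisfy (M3), again by taking pairwise sums in each orientation.

Every arc between two triangle modules costs one. Indeed, for any $i,j$ there is an index $r\notin\{i,j\}$, and then $u_r\in U^*_{z_i}$ and $w_r\in W^*_{z_j}$.

**Theorem 4.6**

*(a) For every $n\ge15$, $P_n^s$ has a facet of the form $x(E)\ge y_v$, with $E\subseteq A\setminus\{00\}$ and $v\in J$, that contains no tour.*

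*(b) For every $n\ge21$, $P_n^s$ has a facet through the idle loop whose dicycles contain at most 20 jobs.*

**Proof.** Both parts use the toughness argument for non-Hamiltonicity [6].

(a) Take $\ell=6$ and one single module of each of the seven types. This gives 15 jobs. Add $n-15$ further single modules of type $\beta_1$. Then (7) has the required form.

Consider nine classes of nodes: $\{0\}$, $\{6\}$, and the jobs of each type. By (9) and the definition of $c$, every arc between two classes costs one. A tour leaves each class at least once, and only seven nodes lie outside the classes. Thus a tour costs at least two and is not tight.

(b) Take $\ell=4$ and $\lfloor(n-6)/3\rfloor$ triangle modules. Suppose first that 3 divides $n$. Let $C$ be a tight dicycle with $t\ge1$ pieces. Regard these pieces, node 0, and node 4 if it is visited, as $t+1+y_4$ objects. An arc of $C$ from one object to another costs one, and at most five objects are followed by a node of $K$. Hence $C$ costs at least $t-4+y_4$. Since its cost is $y_4$, we get $t\le4$. So $C$ contains at most $6+12=18$ jobs.

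For other $n$ add one or two single modules of type $\beta_1$. Before this addition every arc lay on a tight dicycle. By validity of the enlarged inequality, replacing such an arc by a path through the added jobs cannot lower the cost. Deleting the added jobs from a tight dicycle therefore leaves a tight dicycle, and the bound $18+2$ follows. ■

We do not claim that the constants in Theorem 4.6 are best possible.

## 5 Facets of the m-Cost ATSP Polytope

It remains to consider three jobs.

**Lemma 5.1** *No facet of $P_3^s$ that contains the idle loop is tour-linear.*

**Proof.** Suppose that $a^Tx\ge0$ defines such a facet. Besides the idle loop there are eight linearly independent tight dicycles.

Let $J=\{u,v,w\}$. The dicycles $\langle uvw\rangle$ and $\langle v\rangle$ are not both tight, and neither are $\langle uv\rangle$ and $\langle vw\rangle$. Otherwise all four would be tight by (1), contradicting tour-linearity.

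Let $r$ be the number of tight dicycles with one job. Each of the two cyclic orientations of $J$ accounts for three tours and three dicycles with two jobs. By the above, at most $3-r$ of the former and at most one of the latter are tight. So at most $r+2(4-r)=8-r$ non-idle dicycles are tight. It follows that $r=0$, that each orientation contributes its three tours and one dicycle with two jobs, and that these eight dicycles are linearly independent.

Let $\langle uv\rangle$ be the tight dicycle with two jobs in one orientation. By (1),
$$x^{\langle uvw\rangle}+x^{\langle wuv\rangle}-x^{\langle vwu\rangle}-2x^{\langle uv\rangle}=x^{\langle w\rangle}-x^{\langle u\rangle}-x^{\langle v\rangle}.\tag{10}$$
Hence $a^Tx^{\langle w\rangle}=a^Tx^{\langle u\rangle}+a^Tx^{\langle v\rangle}$. All three terms are positive, so $w$ is the unique job maximizing $a^Tx^{\langle w\rangle}$. The other orientation therefore leads to the same job $w$ and to the same right side in (10). This is a linear dependence among the eight dicycles, a contradiction. ■

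**Theorem 5.2** *Let $m\ge2$ and $n\ge3$. Then $F^m$ is a facet of $P_n^m$ for every facet $F$ of $P_n^s$ if and only if $m\ge3$ or $n=3$.*

**Proof.** The facet $x_{00}\ge0$ always carries over, and all other facets contain the idle loop. For these, sufficiency follows from Theorem 3.2 and Lemma 5.1.

Let $m=2$ and $n\ge4$, and let $F$ be the facet of Theorem 4.2 or Theorem 4.3. It contains the idle loop, and its other dicycles have $n-1$ or $n$ jobs. On all its vertices we therefore have
$$\tau=\sum_{v\in J}y_v-(n-1)y_0.$$
So $F$ is tour-linear, and $F^2$ has codimension two by Theorem 3.2. ■

## 6 Recognizing the Facets for Two Machines

The criterion of Theorem 3.2 cannot be replaced by a polynomial time test unless P = NP.

**Theorem 6.1** *Given an integral inequality that is promised to define a facet $F$ of $P_n^s$, it is NP-complete to decide whether $F^2$ is a facet of $P_n^2$. More precisely, under the promise a positive answer has a certificate that can be checked in polynomial time, and there is a polynomial reduction from 3-SAT that produces only facet defining inequalities $a^Tx\ge0$ with $a\in\{-2,\dots,6\}^A$.*

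**Proof.** If the idle loop is not tight, the answer is positive. Otherwise, by Theorem 3.2, a certificate consists of $n^2+1$ tight dicycles whose vectors $(x^C,\tau(C))$ are linearly independent.

For the reduction take a formula with three distinct literals in each clause. Form the conjunction of eight copies on disjoint sets of variables, and let $\xi_1,\dots,\xi_r$ be all the variables. Put $\ell=2r+2$. Represent the literal $\xi_j$ by the type $\alpha_{2j}$ and the literal $\neg\xi_j$ by $\beta_{2j}$.

For every $j$ take a single module of type $\beta_{2j-1}$. For every clause take a choice module on the types of its three literals. By Lemma 4.5, inequality (7) defines a facet $F$ through the idle loop. Expanding the $y_v$ and multiplying by two gives coefficients in $\{-2,\dots,6\}$.

In these modules every free path covers its whole module and has a type. By (9), the arc from the end of a free path to the start of a free path in another module costs zero exactly if the two types agree.

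*Suppose that the formula is satisfiable.* Fix a satisfying assignment of all copies, and start from the tight dicycle $\langle1..\ell,p,q\rangle$. Insert the single module of type $\beta_{2j-1}$ into the arc $(2j-1,2j)$. For each clause choose a true literal, say on $\xi_j$, and insert the free path of its type between $2j$ and $2j+1$. Paths inserted at the same place have the same type, so they can be concatenated at no cost. The result is a tight tour $H$.

Deleting from $H$ the job of type $\beta_1$, the job of type $\beta_3$, or both, gives tight dicycles $H_1,H_3,H_{13}$. None of them is a tour, and
$$x^H+x^{H_{13}}=x^{H_1}+x^{H_3}.$$
Thus $F$ is not tour-linear, and $F^2$ is a facet.

*Suppose that $F^2$ is a facet.* Then $F$ is not tour-linear, so it contains a tour $H$. The cost of $H$ is one. Each piece of $H$, and each arc outside the pieces, costs zero or at least one. Hence exactly one of them has positive cost. Delete this piece or arc, and delete $p$ and $q$. At most three paths remain, and all their pieces are free.

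A *run* is a maximal sequence of consecutive pieces on one of these paths. All pieces of a run have the same type. Each of the types $\beta_{2j-1},\alpha_{2j},\beta_{2j}$ belongs to the variable $\xi_j$, and thereby to one copy of the formula. At most six runs lie at the ends of the remaining paths, and at most one piece was deleted. So one of the eight copies owns neither such a run nor the module of a deleted piece.

Consider this copy. Each of its modules is traversed by a free path. Thus each of its clauses selects a literal, namely the one given by the type of that path. Each of its runs, of type $\theta$ say, is entered from a node of $U_\theta\setminus\{p,q\}$ and left to a different node of $W_\theta\setminus\{p,q\}$. A run of type $\beta_{2j-1}$, $\alpha_{2j}$, or $\beta_{2j}$ is therefore adjacent on $H$ to node $2j$.

For each variable $\xi_j$ of this copy, the single module provides a run of type $\beta_{2j-1}$. Since node $2j$ has only two neighbors on $H$, the types $\alpha_{2j}$ and $\beta_{2j}$ cannot both occur. The selected literals are thus consistent, and the formula is satisfiable. ■
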